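# Short proofs for quantum state merging with PPT states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PPT quantum state merging, Bob transfers his share of a state $\rho^{ABC}$ to Charlie by means of local operations, classical communication, and free states with positive partial transpose (PPT). Streltsov proved that many copies never have a higher merging fidelity than one copy if $\rho$ is PPT with respect to $AB{:}C$. We derive this theorem from a single partial trace, assuming only that the marginal $\rho^{BC}$ is PPT. We also give short proofs of the accompanying impossibility results. If Alice holds a classical label for nine linearly independent separable two-qubit states, perfect asymptotic merging is impossible. The fidelity decays exponentially if $\rho$ is PPT with respect to $AB{:}C$ but not $A{:}BC$. For pure states it vanishes asymptotically at every singlet rate below the conditional entropy.

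## I. Introduction

Suppose that Alice, Bob and Charlie share a quantum state, and that Bob wants to hand his part to Charlie without disturbing the correlations with Alice. Horodecki, Oppenheim and Winter [1] solved this problem for many copies of a pure state. With free local operations and classical communication (LOCC), the optimal net singlet rate is $S(\rho^{BC})-S(\rho^{C})$. If this number is negative, no initial singlets are needed.

A version for mixed states, in which no singlets are supplied, was introduced in [2]. Streltsov [3] then gave Bob and Charlie free access to all PPT states. Such states can be entangled, but no singlets can be distilled from them [4]. The resulting task is called *PPT quantum state merging* (PQSM). Theorem 1 of [3], the main theorem of that work, bounds the many-copy fidelity of PQSM by the single-copy fidelity for states which are PPT with respect to $AB{:}C$.

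The only earlier proof known to us is the original one. It is a simulation argument, in which Bob and Charlie manufacture the additional copies and Bob also plays the part of Alice. In this paper we show that Alice's part never has to be simulated. Once it is traced out, the theorem can be read off from the definition of the merging fidelity, under a weaker assumption. The insight that the additional copies are a free resource belongs to [3]. Since the original proof is already short, the saving for this theorem is modest. It is larger for the result of [3] on vanishing fidelity, where one Cauchy–Schwarz inequality replaces an analysis of distillation protocols.

We first fix the class of operations and the figure of merit. The theorems are proved in the Appendices.

## II. PPT assisted LOCC

All systems are finite-dimensional, and logarithms are to base two. A PPT assisted LOCC protocol is a channel

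$$\Lambda(X)=\mathcal L\big[X\otimes\mu^{\tilde B\tilde C}\big],\tag{1}$$

where $\mu$ is a PPT state of arbitrary dimension and $\mathcal L$ is an LOCC channel between Bob and Charlie. Preparing and discarding local systems are LOCC operations, and we include them in $\mathcal L$. The identity map on Alice's system is left implicit.

Theorem 1 will need only this definition. The other results use the following well-known property [5]. Let $\Gamma$ transpose all systems *not held by Charlie*. Then for each protocol $\Lambda$ there is a channel $\tilde\Lambda$ on the systems of Bob and Charlie such that

$$[\Lambda(X)]^{\Gamma}=\tilde\Lambda(X^{\Gamma})\tag{2}$$

for all operators $X$. Indeed, $\mathcal L$ has product Kraus operators $b_k\otimes c_k$, and Eq. (2) holds with

$$\tilde\Lambda(Y)=\sum_k(\bar b_k\otimes c_k)(Y\otimes\mu^{\Gamma})(\bar b_k\otimes c_k)^{\dagger},$$

where the bar denotes complex conjugation. This map is completely positive because $\mu^\Gamma\ge0$, and it preserves the trace by Eq. (2).

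## III. Fidelity of PPT quantum state merging

A merging protocol is a channel of the form (1) from $BC$ to $RC$. Here $R$ is a register of Charlie with the same dimension as $B$. We use the same symbol for the initial state on $ABC$ and its relabeled version on $ARC$. The fidelity of PQSM [3] is then

$$\mathcal F_{\rm PPT}(\rho)=\sup_{\mathcal L,\,\mu}F\big(\mathcal L[\rho\otimes\mu],\rho\big),\tag{3}$$

with $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$. Its asymptotic version is $\mathcal F^\infty_{\rm PPT}(\rho)=\lim_{n\to\infty}\mathcal F_{\rm PPT}(\rho^{\otimes n})$. Merging is called *perfect* if the corresponding fidelity equals one.

We use the standard facts [6] that $F$ is continuous, equals one only for identical states, is multiplicative on tensor products, and does not decrease under a partial trace.

## IV. One copy versus many copies

We can now state the main result.

**Theorem 1.** *Let $\omega^{ABC}$ be any state, and let $\tau^{A'B'C'}$ be a state whose marginal $\tau^{B'C'}$ is PPT. Then*

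$$\mathcal F_{\rm PPT}(\omega)\ge\mathcal F_{\rm PPT}(\omega\otimes\tau).\tag{4}$$

*In particular, if $\rho^{BC}$ is PPT, then for all $n\ge1$*

$$\mathcal F_{\rm PPT}(\rho)\ge\mathcal F_{\rm PPT}(\rho^{\otimes n}).\tag{5}$$

The reason is that, after the primed outputs are traced out, $\tau^{B'C'}$ is just one more factor of the free state in Eq. (3). Appendix A gives the proof.

Theorem 1 contains the theorem of [3] in full, because $\rho^{T_C}\ge0$ implies $(\rho^{BC})^{T_C}=\mathrm{Tr}_A\,\rho^{T_C}\ge0$. The new assumption is strictly weaker. For example, the GHZ state has a separable marginal on $BC$, but is not PPT with respect to $AB{:}C$.

If $\rho^{BC}$ is PPT, Eq. (4) shows that $\mathcal F_{\rm PPT}(\rho^{\otimes n})$ is nonincreasing in $n$, so its limit exists. Merging each copy separately gives $\mathcal F_{\rm PPT}(\rho^{\otimes n})\ge\mathcal F_{\rm PPT}(\rho)^n$. For all such states we therefore have

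$$\mathcal F_{\rm PPT}(\rho)=1\iff\mathcal F^\infty_{\rm PPT}(\rho)=1.\tag{6}$$

To apply this equivalence we need an obstruction to single-shot merging. Let $r(\rho)$ be the operator Schmidt rank of $\rho$ with respect to $A{:}BC$, that is, the dimension of

$$V_\rho=\big\{\mathrm{Tr}_A[(Y\otimes\mathbb 1)\rho]:\ Y\text{ an operator on }A\big\}.$$

**Theorem 2.** *If $r(\rho)>d_Bd_C^2$, then $\mathcal F_{\rm PPT}(\rho)<1$. If in addition $\rho^{BC}$ is PPT, then $\mathcal F^\infty_{\rm PPT}(\rho)<1$.*

The proof in Appendix B counts the fixed points of a protocol. As an application, consider the fully separable states

$$\rho=\sum_{i=1}^{k}p_i\,|i\rangle\langle i|^A\otimes\sigma_i^{BC},\tag{7}$$

where all $p_i>0$ and the $\sigma_i$ are linearly independent separable two-qubit states. Here $r(\rho)=k$, so perfect asymptotic PQSM is impossible for $k\ge9$. Such states exist for every $k\le16$: take products $\gamma_j\otimes\gamma_l$ of four linearly independent qubit states $\gamma_j$. The number nine is optimal in this statement, since the eight states $|b\rangle\langle b|\otimes\gamma_j$ with $b\in\{0,1\}$ are merged when Bob measures and announces $b$.

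The family of [3] has $k=15$ and linearly independent Bloch vectors. Its states $\sigma_i$ are therefore linearly independent, and Theorem 2 applies. The argument in [3] assigns nonzero volume to the convex hull of the $\sigma_i$, although this hull has dimension 14 in a state space of dimension 15. Our proof avoids that step, and does not assume that the supremum in Eq. (3) is attained.

Theorem 2 also shows that Eq. (5) fails for general states. Let $\rho$ purify a full-rank two-qubit state with $S(\rho^{BC})<S(\rho^C)$. Then $r(\rho)=16$ and $\mathcal F_{\rm PPT}(\rho)<1$, whereas $\mathcal F^\infty_{\rm PPT}(\rho)=1$ by [1].

## V. States with exponentially vanishing fidelity

It was shown in [3] that $\mathcal F^\infty_{\rm PPT}(\rho)=0$ if $\rho$ is PPT with respect to $AB{:}C$ and distillable with respect to $A{:}BC$. Distillable states are never PPT [4], so the next theorem includes this result.

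**Theorem 3.** *Let $\rho$ be PPT with respect to $AB{:}C$, and let $\rho^{T_A}$ have an eigenvalue $-\lambda<0$. Then for all $n\ge1$*

$$\mathcal F_{\rm PPT}(\rho^{\otimes n})\le\left(1-\lambda^2/8\right)^{n/2}.\tag{8}$$

As in [3], the proof starts from the fact that the final state is PPT between Alice and Charlie. From there, exponential decay could also be deduced from the additive and faithful quantity of Wang, Jing and Zhu [7]. Appendix C instead inserts one explicit operator into Alberti's inequality [8]. Test operators with bounded partial transpose go back to Rains [5]; see [9] for a recent use of their tensor products.

For three qubits, Theorem 3 applies to a set of nonzero measure. With $|\phi^+\rangle=(|00\rangle+|11\rangle)/\sqrt2$ and $0<p<4/5$, the state

$$\rho=(1-p)\,|\phi^+\rangle\langle\phi^+|^{AB}\otimes|0\rangle\langle0|^C+p\,\mathbb 1/8$$

has $\rho^{T_C}=\rho>0$, while $\rho^{T_A}$ has the eigenvalue $(5p-4)/8<0$. Both strict inequalities persist in a neighborhood of $\rho$.

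## VI. Relation to standard quantum state merging

Finally, we let Bob and Charlie consume and produce maximally entangled states $|\Phi_K\rangle$ of Schmidt rank $K$.

**Theorem 4.** *Let $\rho=|\psi\rangle\langle\psi|$ be pure. Consider PPT assisted LOCC protocols with initial states $(|\psi\rangle^{ABC})^{\otimes n}|\Phi_{K_n}\rangle$ and target states $(|\psi\rangle^{ARC})^{\otimes n}|\Phi_{K'_n}\rangle$. If*

$$\limsup_{n\to\infty}\frac1n\log\frac{K_n}{K'_n}<S(\rho^{BC})-S(\rho^C),\tag{9}$$

*then the fidelity between the final and the target state tends to zero.*

Together with the protocol of [1], this recovers the conclusion of [3] that free PPT states leave the merging cost of pure states unchanged. For LOCC, strong converses of this kind are known [10]. The proof in Appendix D is a standard application of the method of [5]. We include it for completeness and do not claim that it is shorter than the argument of [3].

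## VII. Conclusions

We have shown that the single-copy bound on the fidelity of PQSM follows from one partial trace, and that it only requires the state of the two merging parties to be PPT. The impossibility results treated here then follow from Eq. (2) and elementary estimates.

The proof of Theorem 1 uses nothing about PPT states except closure under tensor products. Replacing them with separable states gives the same theorem for merging by LOCC alone, whenever the marginal of Bob and Charlie is separable. We have not settled the question raised in [3] of whether $\mathcal F^\infty_{\rm PPT}$ takes only the values zero and one.

## Appendix A: Proof of Theorem 1

For any merging protocol $(\mathcal L,\mu)$ for $\omega\otimes\tau$,

$$F\big(\mathcal L[\omega\otimes\tau\otimes\mu],\ \omega\otimes\tau\big)\ \le\ F\big(\mathrm{Tr}_{R'C'}\mathcal L[\omega\otimes(\tau^{B'C'}\!\otimes\mu)],\ \omega\big)\ \le\ \mathcal F_{\rm PPT}(\omega).$$

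The first inequality traces out $A'R'C'$, using that $\mathcal L$ does not act on $A'$. The second is the definition (3), since $\tau^{B'C'}\otimes\mu$ is PPT and $\mathrm{Tr}_{R'C'}\mathcal L$ is LOCC. The supremum over $(\mathcal L,\mu)$ gives Eq. (4), and the choice $\omega=\rho$, $\tau=\rho^{\otimes(n-1)}$ gives Eq. (5). ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal K$ be the set of channels $\Lambda$ on $BC$ for which $\Lambda\circ T_B$ is also a channel. This set is compact, convex, and closed under composition. Bob holds no output in a merging protocol, so Eq. (2) gives $\Lambda\circ T_B=\tilde\Lambda$. After identifying $R$ with $B$, every merging protocol therefore lies in $\mathcal K$.

Suppose that $\mathcal F_{\rm PPT}(\rho)=1$. By compactness, some $\Lambda\in\mathcal K$ satisfies $\Lambda(\rho)=\rho$, and hence fixes every element of $V_\rho$. We now average over powers, a standard device which is used for entanglement breaking channels in [11]. Let $P\in\mathcal K$ be a limit point of $\frac1N\sum_{m=1}^N\Lambda^m$. Since $(\Lambda^{N+1}-\Lambda)/N\to0$, we have $\Lambda P=P$, and thus $P^2=P$. As $P$ fixes $V_\rho$, its trace as a linear map satisfies

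$$\operatorname{tr}P=\operatorname{rank}P\ge r(\rho).$$

Let $|\Omega\rangle=\sum_x|x\rangle^{B'C'}|x\rangle^{BC}$, where $x$ runs over the product basis, and put $J=(\mathrm{id}\otimes P)(|\Omega\rangle\langle\Omega|)$. Then $J^{T_{B'}}$ is the Choi operator of the channel $P\circ T_B$, so it is positive with trace $d_Bd_C$. The operator $|\Omega\rangle\langle\Omega|^{T_{B'}}$ is the swap on $B'B$ tensored with $d_C$ times a projector on $C'C$, so its operator norm is $d_C$. Consequently,

$$\operatorname{tr}P=\sum_{x,y}\langle x|P(|x\rangle\langle y|)|y\rangle=\langle\Omega|J|\Omega\rangle=\mathrm{Tr}\big[J^{T_{B'}}\,|\Omega\rangle\langle\Omega|^{T_{B'}}\big]\le d_Bd_C^2.$$

Thus $\mathcal F_{\rm PPT}(\rho)=1$ forces $r(\rho)\le d_Bd_C^2$. The asymptotic statement follows from Eq. (6). ∎

## Appendix C: Proof of Theorem 3

For states $\alpha,\beta$ and an operator $N>0$, the Cauchy–Schwarz inequality $\|XY\|_1\le\|X\|_2\|Y\|_2$ gives Alberti's bound

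$$F(\alpha,\beta)^2=\big\|\sqrt\alpha\,N^{1/2}N^{-1/2}\sqrt\beta\,\big\|_1^2\le\mathrm{Tr}[\alpha N]\;\mathrm{Tr}[\beta N^{-1}].\tag{C1}$$

Let $|v\rangle$ be a unit eigenvector of $\rho^{T_A}$ with eigenvalue $-\lambda$, and set $W=|v\rangle\langle v|^{T_A}$. This operator is Hermitian, with $\mathrm{Tr}[\rho W]=-\lambda$ and $\mathrm{Tr}\,W^2=1$. Hence $\|W\|_\infty\le1$ and $\lambda\le1$. Put $t=\lambda/4$ and $M=\mathbb 1-tW>0$. Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$,

$$\mathrm{Tr}[\rho M^{-1}]\le1-t\lambda+2t^2=1-\lambda^2/8.$$

Now let $\sigma=\Lambda(\rho^{\otimes n})$ be the final state of any merging protocol. By Eq. (2), $\sigma^{T_A}=\tilde\Lambda\big((\rho^{T_{AB}})^{\otimes n}\big)$ is a state, where $T_A$ acts on all of Alice's copies. Therefore

$$\mathrm{Tr}[\sigma M^{\otimes n}]=\mathrm{Tr}\big[\sigma^{T_A}(\mathbb 1-t|v\rangle\langle v|)^{\otimes n}\big]\le1.$$

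Equation (C1) with $N=M^{\otimes n}$ yields $F(\sigma,\rho^{\otimes n})^2\le(1-\lambda^2/8)^n$. ∎

## Appendix D: Proof of Theorem 4

All Schmidt decompositions below refer to the cut between Charlie and the other two parties. If a vector $|u\rangle$ has Schmidt coefficients $s_i$, then $|u\rangle\langle u|^\Gamma$ has singular values $s_is_j$. Its operator norm is thus $s_{\max}(u)^2$. For $\|u\|\le1$, its trace norm $(\sum_is_i)^2$ is at most the Schmidt rank $\mathrm{rk}(u)$. Channels do not increase the trace norm, so for such $|u\rangle$ and any $|w\rangle$, Eq. (2) gives

$$\langle w|\Lambda(|u\rangle\langle u|)|w\rangle=\mathrm{Tr}\big[|w\rangle\langle w|^\Gamma\,\tilde\Lambda(|u\rangle\langle u|^\Gamma)\big]\le s_{\max}(w)^2\,\mathrm{rk}(u).\tag{D1}$$

Fix $\delta>0$. The typical subspace [12] of $\alpha^{\otimes n}$ is spanned by the eigenvectors with eigenvalues between $2^{-n(S(\alpha)+\delta)}$ and $2^{-n(S(\alpha)-\delta)}$. Its dimension is at most $2^{n(S(\alpha)+\delta)}$, and its weight tends to one by the law of large numbers.

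Let $|u\rangle$ be the initial vector projected onto the typical subspace of $(\rho^C)^{\otimes n}$. Let $|w\rangle$ be the target vector projected onto that of $(\rho^A)^{\otimes n}$. Both projections change the vectors by $o(1)$ in norm, and

$$\mathrm{rk}(u)\le K_n\,2^{n(S(\rho^C)+\delta)},\qquad s_{\max}(w)^2\le2^{-n(S(\rho^A)-\delta)}/K_n'.$$

Since $S(\rho^A)=S(\rho^{BC})$, Eq. (D1) bounds the squared fidelity by

$$\frac{K_n}{K'_n}\,2^{-n[S(\rho^{BC})-S(\rho^C)-2\delta]}+o(1).$$

By Eq. (9), this tends to zero for sufficiently small $\delta$. ∎
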